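# The Bang-Bang Principle for Time Optimal Boundary Controls with Pointwise State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimal time problems for autonomous semilinear parabolic equations, with a control entering additively in a nonlinear Robin condition and with pointwise bounds on the control and on the state. The target is arbitrary and may be a single point. The state bounds are assumed to be a stationary subsolution and supersolution, compatible with the control bounds. We prove that, at almost every point of the lateral boundary, either the optimal control or the optimal state is equal to one of its bounds. For linear equations and convex targets, we deduce that the optimal control is unique. An explicit example shows that the supersolution condition cannot be dropped.

**Keywords.** Time optimal problem, boundary controls, semilinear parabolic equations, state constraints, bang-bang principle, bottleneck principle, uniqueness.

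## 1 Introduction

Let $\Omega$ be a bounded domain in $\mathbb R^N$ with boundary $\Gamma$, and let $Ay=-\sum_{i,j}D_i(a_{ij}(x)D_jy)$ be uniformly elliptic. With $Q_T=\Omega\times]0,T[$ and $\Sigma_T=\Gamma\times]0,T[$, the state equation is
$$
\frac{\partial y}{\partial t}+Ay+f(x,y)=0\ \text{ in }Q_T,\qquad \frac{\partial y}{\partial n_A}+g(s,y)=v\ \text{ on }\Sigma_T,\qquad y(0)=y_0 .\tag{1}
$$
The control and the state are subject to
$$
v_-(s)\le v\le v_+(s)\ \text{ a.e. on }\Sigma_T,\qquad y_-(x)\le y\le y_+(x)\ \text{ in }\overline Q_T.\tag{2}
$$
Given any set $\mathcal C\subset C(\overline\Omega)$, we are concerned with the problem
$$
(\mathcal P)\qquad \inf\{T\mid (y,v,T)\text{ satisfies (1), (2) and }y(T)\in\mathcal C\}.
$$

Raymond and Zidani [22] obtained first order conditions for boundary control problems with free terminal time and state constraints. These consist of a Pontryagin principle for $v$ and an equation for the Hamiltonian. They determine the control only where the trace of the adjoint state is nonzero. The size of that set is not known from these conditions, because the adjoint equation contains an unknown measure. Point targets are also outside their scope. Two basic questions therefore remain: what does an optimal control look like, and is it unique?

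Without state constraints, the expected answer is the bang-bang property, which goes back to Fattorini [9]. For boundary controls and linear equations, we refer to [23, 20, 18, 1, 7]. Semilinear equations with distributed controls are treated in [21]. Modern proofs rest on observability from measurable sets. Such estimates have recently been obtained for boundary sets in nonanalytic geometries [4], and for subsets of the cylinder when the heat equation has a bounded time dependent potential [25].

With state constraints the bang-bang property is false (Example 2.1). Its natural substitute is the generalized bang-bang principle, or bottleneck principle, which says that some constraint is active almost everywhere. It has been studied through multiplier rules for problems with a fixed horizon [24, 2]. Time optimal boundary control with state constraints is considered in [17]. To our knowledge, neither this principle nor uniqueness was known for $(\mathcal P)$, even for the heat equation with constant bounds and a point target in dimension $N\ge2$.

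We prove the principle in Theorem 2.1, for semilinear equations and arbitrary targets. The condition on the state bounds is (A5) below. It says that the extreme controls are able to enforce them. No multiplier and no Slater condition is used. Uniqueness for linear equations and convex targets follows (Theorem 2.2).

As in the derivation of the Hamiltonian condition in [22], we perturb the time variable. We cut a short interval out of the trajectory, and repair the resulting jump by a small control acting where no constraint is active. The difficulty is that this repair violates the state constraints elsewhere on the boundary. We prevent this by a stiff boundary relay (Section 5). The adjoint equation then has a rough Robin coefficient of arbitrarily large size, whereas the observability constant of [10] grows with that size. In Section 4 we prove an estimate from measurable boundary sets which does not depend on it. This estimate relies on a local propagation of smallness result, proved in Section 3 by combining the Carleman estimate of [6] with the index reduction method of Logunov and Malinnikova [16]. The main theorems are proved in Section 6.

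## 2 Assumptions. Main results

We write $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. A solution of (1) is a weak solution belonging to $W(0,T)\cap C(\overline Q_T)$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$, and the measure of a set $E$ by $|E|$. The letters $C$ and $c$ stand for positive constants which may change from line to line. The classical interior estimates, and the Hölder estimates up to the boundary for bounded solutions with bounded flux, are taken from [13, 5].

### 2.1 Assumptions

**(A1)** $\Omega$ is a bounded connected open subset of $\mathbb R^N$, $N\ge2$, of class $C^{2+\beta}$ with $0<\beta<1$.

**(A2)** The coefficients $a_{ij}=a_{ji}$ belong to $C^{1+\beta}(\overline\Omega)$, and $\sum a_{ij}\xi_i\xi_j\ge m_0|\xi|^2$ with $m_0>0$.

**(A3)** The functions $f$ and $f'_y$ are continuous on $\overline\Omega\times\mathbb R$. The functions $g$ and $g'_y$ are locally Lipschitz on $\Gamma\times\mathbb R$.

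**(A4)** $y_0\in C(\overline\Omega)$, $v_\pm\in L^\infty(\Gamma)$, and $v_-\le v_+$.

**(A5)** The functions $y_-<y_+$ belong to $C^2(\overline\Omega)$ and satisfy
$$
Ay_++f(\cdot,y_+)\ge0\ge Ay_-+f(\cdot,y_-)\quad\text{in }\Omega,\tag{3}
$$
$$
\frac{\partial y_+}{\partial n_A}+g(\cdot,y_+)\ge v_-,\qquad \frac{\partial y_-}{\partial n_A}+g(\cdot,y_-)\le v_+\quad\text{a.e. on }\Gamma.\tag{4}
$$
We also allow $y_+\equiv+\infty$ or $y_-\equiv-\infty$. The corresponding inequalities are then omitted.

**Remark 2.1.** By (A5), the control $v_-$ keeps the state below $y_+$, and $v_+$ keeps it above $y_-$. For $f=0$ and constant state bounds, (A5) reduces to $v_-\le g(\cdot,y_+)$ and $g(\cdot,y_-)\le v_+$. No sign or growth condition is imposed on $f$ and $g$. Taking $v_-=v_+$ on a part of $\Gamma$ leaves that part uncontrolled.

### 2.2 Statement of the main results

The *slack set* of a triplet $(y,v,T)$ satisfying (1), (2) is
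$$
\{(s,t)\in\Sigma_T\mid v_-(s)<v(s,t)<v_+(s)\ \text{ and }\ y_-(s)<y(s,t)<y_+(s)\}.
$$

**Theorem 2.1.** *Assume (A1)–(A5), and let $(\bar y,\bar v,\bar T)$ satisfy (1), (2). If its slack set has positive measure then, for every small $\varepsilon>0$, some triplet $(y,v,\bar T-\varepsilon)$ satisfies (1), (2) and $y(\bar T-\varepsilon)=\bar y(\bar T)$.*

*In particular, for any target $\mathcal C$, every solution $(\bar y,\bar v,\bar T)$ of $(\mathcal P)$ satisfies*
$$
\bar v(s,t)\in\{v_-(s),v_+(s)\}\quad\text{or}\quad\bar y(s,t)\in\{y_-(s),y_+(s)\}\qquad\text{for a.e. }(s,t)\in\Sigma_{\bar T}.\tag{5}
$$

When $y_\pm=\pm\infty$, this is the classical bang-bang property for semilinear boundary control.

**Theorem 2.2.** *Assume (A1)–(A5). If $f$ and $g$ are affine in $y$ and $\mathcal C$ is convex, then $(\mathcal P)$ has at most one solution.*

In the two examples below, $\Omega$ is a ball, $A=-\Delta$, $f=g=0$ and $y_-=-\infty$.

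**Example 2.1.** Take $y_0=0$, $y_+=1$, $v_\pm=\pm1$ and $\mathcal C=\{y\ge1-\eta\}$. Apply $v=1$ until the boundary temperature reaches $1$, and then hold it at $1$. During the second phase the flux decreases from $1$ towards $0$. By comparison, this state lies above every state satisfying (1), (2), so it is optimal. For small $\eta>0$ both alternatives in (5) occur, and the control is not bang-bang.

**Example 2.2.** Condition (3) cannot be dropped. Let $\Omega=\{|x|^2<4N\}$, and set
$$
\tau=t-1+\frac{|x|^2}{2N},\qquad y_+=\frac{|x|^4}{2N^2(N+2)},\qquad \bar y=y_+-\tau^2 .
$$
Then $\bar y$ solves the heat equation and $\bar y\le y_+$. Take $y_0=\bar y(\cdot,0)$, $\mathcal C=\{\bar y(\cdot,1/2)\}$, and $v_\pm=\pm m$ with $m$ large. All our assumptions hold except (3).

Any state obeying (1), (2) satisfies $y\le\bar y$ on $\{\tau=0\}$, and hence on $\{\tau<0\}$ by the maximum principle. Since $\bar y(0,t)=-(1-t)^2$ is increasing for $t<1$, the target cannot be reached before time $1/2$. So $\bar y$ is optimal, although its slack set is all of $\Sigma_{1/2}$.

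## 3 Linear parabolic equations. Propagation of smallness

This section is local. We write $x=(x',x_N)$ and $\Pi=\{x_N=0\}\times\mathbb R$. Fix $M_0\ge1$, and let
$$
P=\partial_t+\sum_{i,j}D_i(c_{ij}(x)D_j).
$$
The matrix $(c_{ij})$ is symmetric, has eigenvalues in $[1/M_0,M_0]$, is $M_0$-Lipschitz, and satisfies $c_{jN}=0$ on $\{x_N=0\}$ for $j<N$. We consider functions $u$ such that
$$
u\text{ is even in }x_N,\qquad u\in W^{2,1}_{q,loc}\ \text{ for all }q<\infty,\qquad |Pu|\le M_0(|u|+|\nabla u|).\tag{6}
$$
These conditions are preserved by $u\mapsto u(x_0+rx,t_0+r^2t)$ when $(x_0,t_0)\in\Pi$ and $r\le1$. Constants in this section depend only on $N$ and $M_0$, unless stated otherwise.

**Proposition 3.1.** *There exist positive constants $K,\kappa_0,n_0,C_1$ with the following property. Let $0<r\le1$ and $n\ge n_0$. Let $u$ satisfy (6) in a neighborhood of $\overline B_{2r}\times[t^*-r^2/n,t^*+r^2/n]$, with $|u|\le1$ on this set. If $|u(x^*,t^*)|\ge e^{-n}$ for some $|x^*|\le r/(2K)$, then*
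$$
\Big|\Big\{(x',t)\ \Big|\ |x'|\le r,\ |t-t^*|\le \frac{r^2}n,\ |u(x',0,t)|\ge\exp(-C_1n^{11/10})\Big\}\Big|\ge\kappa_0\frac{r^{N+1}}n .
$$

### 3.1 A Carleman estimate

For a point $x_0$, let $q$ be the quadratic form whose matrix is $(c_{ij}(x_0))^{-1}$, and set $G(x,t)=t^{-N/2}\exp(-q(x-x_0)/4t)$. After a linear change of variables, Lemmas 6 and 3 of Escauriaza, Fernández and Vessella [6] read as follows.

**Lemma 3.1.** *For each $n\ge2$ there is a function $\sigma$, with $t/C\le\sigma(t)\le t$ for $0<t\le4/n$, such that*
$$
\begin{aligned}
\iint_{t>0}\big(n^2\sigma_\mu^{-n}w^2+n\sigma_\mu^{1-n}|\nabla w|^2\big)G_\mu\le{}& C\iint_{t>0}\sigma_\mu^{1-n}|Pw|^2G_\mu\\
&+(Cn)^n\sup_{t\ge0}\int(w^2+|\nabla w|^2)\,dx+\sigma(\mu)^{-n}\mathcal B_\mu
\end{aligned}
$$
*for all $0<\mu\le1/n$ and $w\in C_c^\infty(\mathbb R^N\times[0,3/n[)$. Here $\sigma_\mu(t)=\sigma(t+\mu)$, $G_\mu(x,t)=G(x,t+\mu)$, and*
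$$
\mathcal B_\mu=\int\Big(Cn\,w(x,0)^2-\frac\mu C|\nabla w(x,0)|^2\Big)G(x,\mu)\,dx .
$$
*Moreover, for $w\in C^\infty_c(\mathbb R^N)$,*
$$
\int|x-x_0|^2w^2G(x,\mu)\,dx\le C\int(\mu^2|\nabla w|^2+\mu w^2)G(x,\mu)\,dx.\tag{7}
$$

By density, the lemma applies to compactly supported functions in $W^{2,1}_q$ with $q>N+2$.

### 3.2 Regular points

For $X=(x,t)\in\Pi$ we use the thin cylinders
$$
Q_n(X,r)=\overline B_r(x)\times[t,t+r^2/n],\qquad S_n(X,r)=\max_{Q_n(X,r)}|u| .
$$
Thus $S_\infty(X,r)$ is the maximum of $|u(\cdot,t)|$ on $\overline B_r(x)$. We say that $X$ is *$(n,r)$-regular* if
$$
0<S_n(X,r)\le e^nS_n(X,r/K),
$$
where $K$ is fixed in the next lemma.

**Lemma 3.2.** *There exist $K\ge16$, $\Lambda\ge1$, $\vartheta>0$ and $n_1$ such that the following holds whenever $X=(x,t)\in\Pi$ is $(n,r)$-regular, with $n\ge n_1$ and $r\le1$.*

*i) If $e^{-n}r\le\rho\le r/K$, then $0<S_n(X,\rho)\le e^{\Lambda n}S_\infty(X,\rho/K)$. In particular $X$ is $(n',\rho)$-regular for every $n'\ge\Lambda n$.*

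*ii) There is a point $Y=(\xi,\tau)\in\Pi$ such that $|\xi-x|\le r/2$, $\ \vartheta\le n(\tau-t)/r^2\le1/2$, and $|u(Y)|\ge e^{-\Lambda n}S_n(X,r)$.*

**Proof.** We may suppose that $X=0$, $r=1$ and $S_n(0,1)=1$. In Steps 1 and 2 the constants $C,c,c_1$ do not depend on $K$, and $n$ is large in terms of $K$. Interior estimates at scale $n^{-1/2}$ give, on $\overline B_{3/4}\times[0,3/(4n)]$,
$$
|\nabla u|\le C\sqrt n,\qquad|\nabla u(x,t)-\nabla u(\tilde x,t)|\le Cn|x-\tilde x|^{3/4},\qquad|u(x,t)-u(x,\tilde t)|\le C\sqrt{n|t-\tilde t|}.\tag{8}
$$

*Step 1. A lower bound on an interval of times.* Choose $(\xi,t_1)\in Q_n(0,1/K)$ with $|u(\xi,t_1)|\ge e^{-n}$. By (6), $u$ solves a linear equation with bounded lower order coefficients. For $0<s\le1/(2n)$ and $\lambda>0$, the $2N$ functions
$$
\exp\Big(\pm\lambda(x_i-\xi_i)-\frac{\lambda}{K\sqrt N}+C(1+\lambda^2)(t_1+s-t)\Big)
$$
are supersolutions. Their sum is at least $1$ on the lateral boundary of $B_{1/K}(\xi)\times]t_1,t_1+s[$. Taking $\lambda=c/(Ks)$, the maximum principle gives
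$$
e^{-n}\le C\max_{\overline B_{1/K}(\xi)}|u(\cdot,t_1+s)|+Ce^{-c/(K^2s)} .
$$
The last term is at most $e^{-n}/2$ when $s\le c_1/(K^2n)$, for a small constant $c_1\le1$. Together with (8), this yields an interval $J\subset[\frac{c_1}{2K^2n},\frac2{K^2n}]$, of length $\frac{c_1}{2K^2n}$, such that
$$
\int_{B_{3/K}}u(x,t)^2dx\ge C^{-n}\quad\text{for }t\in J.\tag{9}
$$

*Step 2. Choice of $K$.* Set $\vartheta=c_1/(4K^2)$. Let $|x_0|\le1/K$, $\ 0\le\tau_0\le\vartheta/n$ and $0<\mu\le1/(K^2n)$, and put
$$
W_\mu(x,t)=(t-\tau_0+\mu)^{-n}G(x,t-\tau_0+\mu).
$$
Let $0\le\chi\le1$ be a cutoff function, equal to $1$ on $\overline B_{1/4}\times[0,1/(4n)]$ and vanishing for $|x|\ge1/2$ or $t\ge1/(2n)$. Suppose that $U$ satisfies, for $t\ge\tau_0$ on the support of $\chi$,
$$
|PU|\le M_0(|U|+|\nabla U|)+|F|,\qquad|U|+|\nabla U|\le Cn .
$$
We apply Lemma 3.1 to $\chi U$, with time origin $\tau_0$. The lower order terms are absorbed for large $n$. Where $\chi$ is not locally constant, either $|x-x_0|\ge1/8$ or $t-\tau_0\ge1/(8n)$, so that $W_\mu\le(Cn)^n$. Hence there is $C_*$, independent of $K$, such that
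$$
\iint_{t>\tau_0}(\chi U)^2W_\mu\le(C_*n)^n+C^n\iint_{t>\tau_0}(\chi F)^2W_\mu+\sigma(\mu)^{-n}\mathcal B_\mu .\tag{10}
$$
On $B_{3/K}\times J$ we have $W_\mu\ge(K^2n/C)^n$. With the constant of (9), we can therefore fix $K$ so large that, for large $n$,
$$
C^{-n}|J|\min_{\overline B_{3/K}\times J}W_\mu\ge8(C_*n)^n.\tag{11}
$$
From now on constants may depend on $K$.

*Step 3. Proof of i).* Take $U=u$, $F=0$, $x_0=0$ and $\tau_0=0$. By (9)–(11),
$$
0<\tfrac12\iint(\chi u)^2W_\mu\le\sigma(\mu)^{-n}\mathcal B_\mu .
$$
Let $w=\chi u(\cdot,0)$. Since $\mathcal B_\mu>0$, inequality (7) gives
$$
\int|x|^2w^2G(x,\mu)\,dx\le Cn\mu\int w^2G(x,\mu)\,dx.
$$
So at least half of $\int w^2G(x,\mu)\,dx$ comes from a ball $|x|\le C_2\sqrt{n\mu}$, with $C_2\ge1$. Choose $\mu$ such that $C_2\sqrt{n\mu}=\rho/K$. Then
$$
0<\mathcal B_\mu\le Cn\,S_\infty(0,\rho/K)^2.
$$
On $Q_n(0,2\rho)$ we have $\chi=1$ and $W_\mu\ge e^{-Cn}\mu^{-n-N/2}$. By local boundedness,
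$$
S_n(0,\rho)^2\le C\Big(\frac{\sqrt n}\rho\Big)^{N+2}\iint_{Q_n(0,2\rho)}u^2\le e^{Cn}\rho^{-2}S_\infty(0,\rho/K)^2 .
$$
As $\rho\ge e^{-n}$, this is the required inequality. The last assertion of i) follows from $S_\infty\le S_{n'}\le S_n$.

*Step 4. Proof of ii).* Let $\tau_0=\vartheta/n$ and $\varepsilon=e^{-\Lambda n/2}$. Suppose that $|u|\le\varepsilon^2$ on $\Pi\cap(\overline B_{1/2}\times[\tau_0,1/(2n)])$. Since $u$ is even, $D_Nu=0$ on $\Pi$. By (8), in the slab $0\le x_N\le\varepsilon$ above this set,
$$
|D_Nu|\le Cn\varepsilon^{3/4},\qquad|u|\le Cn\varepsilon^{7/4},\qquad|c_{jN}|\le M_0\varepsilon\quad(j<N).
$$
Take $U=\zeta(x_N/\varepsilon)u$, where $\zeta$ is smooth, $\zeta=0$ on $]-\infty,0]$ and $\zeta=1$ on $[1,\infty[$. Step 2 applies with $F$ supported in the slab and $|F|\le Cn\varepsilon^{-1/4}$. Thus $\iint(\chi F)^2\le Cn^2\varepsilon^{1/2}$.

Choose $x_0=(0,-1/K)$. Then $U$ vanishes on $B_{1/K}(x_0)$, so the upper limit of the last term in (10) is nonpositive as $\mu\to0$. On the slab, $W_\mu\le(Cn)^n$ for every $\mu$. By evenness, if $\Lambda$ is large, $U$ satisfies (9) with right hand side $C^{-n}/4$. Now (10) and (11) give
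$$
2(C_*n)^n\le(C_*n)^n+(Cn)^n\varepsilon^{1/2}.
$$
This is false when $\Lambda$ is large enough. $\square$

We equip $\Pi$ with the distances
$$
d_n((x,t),(\tilde x,\tilde t))=\max\big(|x-\tilde x|,\sqrt{n|t-\tilde t|}\big).
$$
A $d_n$-ball of radius $\rho$ has measure $c_N\rho^{N+1}/n$. The next lemma plays the role of the index reduction in [16].

**Lemma 3.3.** *For every $0<\epsilon<1$ there is $L\ge1$ with the following property. If $X\in\Pi$ is $(n,r)$-regular, with $n\ge n_1$ and $r\le1$, then $\Pi\cap Q_n(X,r)$ contains a $d_n$-ball of radius $r/L$ in which every point is $(\epsilon n,\rho)$-regular for some $\rho\in[r/L,r]$. The corresponding cylinders lie in $Q_n(X,r)$.*

**Proof.** Normalize as above, and let $Y=(\xi,\tau)$ be given by Lemma 3.2 ii). Put $\rho_1=\sqrt\epsilon/4$ and $\rho_0=K^{-m}\rho_1$, where the integer $m\ge\Lambda/\epsilon$ is so large that $\rho_0^2\le\vartheta$.

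Let $Y'=(\xi',\tau')\in\Pi$ satisfy $|\xi'-\xi|\le\rho_0$ and $\tau-\rho_0^2/n\le\tau'\le\tau$. Then $Y\in Q_{\epsilon n}(Y',\rho_0)$ and $Q_{\epsilon n}(Y',\rho_1)\subset Q_n(0,1)$. Hence
$$
0<S_{\epsilon n}(Y',\rho_1)\le e^{\Lambda n}S_{\epsilon n}(Y',\rho_0)\le e^{m\epsilon n}S_{\epsilon n}(Y',\rho_0).
$$
So $Y'$ is $(\epsilon n,K^i\rho_0)$-regular for some $1\le i\le m$. These points $Y'$ fill a set containing a $d_n$-ball of radius $\rho_0/2$. $\square$

### 3.3 Proof of Proposition 3.1

Let
$$
D_0=\{|x'|\le r/(2K)\}\times[t^*-r^2/(K^2n),t^*]\subset\Pi .
$$
For $X\in D_0$, the cylinder $Q_n(X,r/K)$ contains $(x^*,t^*)$. Thus every point of $D_0$ is $(n,r)$-regular.

Take $L$ from Lemma 3.3 with $\epsilon=1/(2\Lambda^2)$, and set $R=2LK$. Define
$$
\nu_j=2^{-j}n,\qquad k_j=\lceil\nu_j^{1/10}\rceil,\qquad r_0=r,\qquad r_{j+1}=R^{-k_j-1}r_j .
$$
We stop at the index $J$ for which $n_2\le\nu_J<2n_2$. Here $n_2\ge2\Lambda n_1$ is a large constant such that $R^{-k_j-1}\ge e^{-\nu_j/(2\Lambda)}$ for all $j\le J$, and we take $n_0\geq 2n_2$. The numbers $r_j^2/\nu_j$ decrease with $j$. Let $G_j$ be the set of $(\nu_j,r_j)$-regular points of $D_0$, and let $Z_j=G_j\setminus G_{j+1}$.

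*Step 1. The sets $Z_j$ are small.* Let $X\in Z_j$ and $\rho=R^{-i}r_j$ with $1\le i\le k_j$. By Lemma 3.2 i), $X$ is $(\Lambda\nu_j,\rho)$-regular. We use the distance $d_{\Lambda\nu_j}$. By Lemma 3.3, the closed ball of radius $\rho$ about $X$ contains a ball of radius $\rho/L$ whose points are $(\nu_j/(2\Lambda),\rho')$-regular, with $\rho/L\le\rho'\le\rho$. Since
$$
e^{-\nu_j/(2\Lambda)}\rho'\le r_{j+1}\le\rho'/K,
$$
Lemma 3.2 i) shows that these points are $(\nu_{j+1},r_{j+1})$-regular. Hence this ball does not meet $Z_j$.

Let $Z_j^\rho$ be the $\rho$-neighborhood of $Z_j$, and choose a maximal $3\rho$-separated subset of $Z_j$. The balls of radius $4\rho$ about its points cover $Z_j^\rho$. The balls of radius $\rho$ are disjoint, and each contains a ball of radius $\rho/(2L)$ lying in $Z_j^\rho\setminus Z_j^{\rho/R}$. Therefore
$$
|Z_j^{\rho/R}|\le(1-\kappa)|Z_j^\rho|,\qquad\kappa=(8L)^{-N-1}.
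$$
It follows that $|Z_j|\le3^N(1-\kappa)^{k_j}|D_0|$. If $n_2$ is large, summing over $j$ gives $|G_J|\ge|D_0|/2$.

*Step 2. Conclusion.* We have $\log(r/r_J)\le Cn^{1/10}$. Let $X\in G_J$. We start from $S_n(X,r/K)\ge e^{-n}$, and apply Lemma 3.2 i), with the index $n$, at the radii $r/K,r/K^2,\dots$ For large $n$ this gives
$$
S_{\nu_J}(X,r_J)\ge S_\infty(X,r_J)\ge\exp(-Cn^{11/10}).
$$
Now $\nu_J<2n_2$ is bounded. By Lemma 3.2 ii) and (8), the set $\Pi\cap Q_{\nu_J}(X,r_J)$ contains a $d_{\nu_J}$-ball of radius $c\,r_J$ on which $|u|\ge c\,S_{\nu_J}(X,r_J)$. Let $X$ range over a maximal $3r_J$-separated subset of $G_J$. The balls so obtained are disjoint, and they lie in $\{|x'|\le r,\ |t-t^*|\le r^2/n\}$. Their total measure is at least $c|G_J|\ge c\,r^{N+1}/n$. $\square$

## 4 Adjoint state

Consider the equation
$$
-\frac{\partial p}{\partial t}+Ap+ap=0\ \text{ in }Q_T,\qquad\frac{\partial p}{\partial n_A}+bp=0\ \text{ on }\Sigma_T.\tag{12}
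$$

**Theorem 4.1.** *Assume (A1), (A2). Let $\gamma\subset\Gamma$ be open, let $I\subset]0,T[$ be an open interval, and let $E\subset\gamma\times I$ have positive measure. Let $M>0$ and $0<\alpha<1$. There is a constant $C_3$ such that*
$$
\|p(0)\|\le C_3\int_E|p|\,dsdt
$$
*for every solution $p\in W(0,T)$ of (12), whenever $a\in L^\infty(Q_T)$ and $b\in L^\infty(\Sigma_T)$ satisfy*
$$
|a|\le M,\qquad b\ge-M,\qquad\|b\|_{C^\alpha(\gamma\times I)}\le M .
$$

The constant $C_3$ involves no upper bound for $b$ outside $\gamma\times I$. All constants in this section are independent of $a$, $b$ and $p$.

Multiplying $p$ by $e^{\lambda t}$ replaces $a$ by $a+\lambda$. By the trace inequality, we can choose $\lambda$, depending only on $\Omega$, $m_0$ and $M$, so that
$$
\frac d{dt}\|p(t)\|^2\ge m_0\|\nabla p(t)\|^2 .\tag{13}
$$
We assume (13) from now on. In particular $\|p(t)\|$ is nondecreasing.

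### 4.1 Dissipation in a boundary layer

Let $\omega\Subset\Omega$ be open and nonempty. We recall the Carleman estimate of Fursikov and Imanuvilov [11]. Its dependence on the length of the time interval can be found in [12]. There exist a function $\psi\in C^2(\overline\Omega)$, positive in $\Omega$, with $\psi=0$ and $\nabla\psi\ne0$ on $\Gamma$, and constants $\varphi_0>\max\psi$, $s_0>0$ and $C$, such that
$$
\iint_{Q_h}\theta^3e^{-2\theta(\varphi_0-\psi)}w^2\le C\iint_{Q_h}e^{-2\theta(\varphi_0-\psi)}|-\partial_tw+Aw|^2+C\int_0^h\!\!\int_\omega\theta^3e^{-2\theta(\varphi_0-\psi)}w^2.\tag{14}
$$
Here $0<h\le1$, $\ \theta(t)=s_0h/(t(h-t))$, and $w$ is any weak solution vanishing on $\Sigma_h$ with $-\partial_tw+Aw\in L^2(Q_h)$.

**Lemma 4.1.** *For $h$ small and $[t,t+h]\subset[0,T]$,*
$$
\|p(t)\|\le e^{-ch^{-1/5}}\|p(t+h)\|+e^{C/h}\|p\|_{L^2(\omega\times]t,t+h[)}.
$$

**Proof.** We may take $t=0$. Set $\delta=h^{4/5}$ and $\theta_0=\min\theta=4s_0/h$. Let $\chi$ be a function of $\psi/\delta$, equal to $0$ where $\psi\le\delta/2$ and to $1$ where $\psi\ge\delta$. We apply (14) to $w=\chi p$. The term $aw$ is absorbed for small $h$. The commutator $[A,\chi]p$ is supported in $\{\psi\le\delta\}$. By (13), its squared $L^2$ norm is at most $C\delta^{-4}\|p(h)\|^2$.

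Let $J$ be the interval on which $\theta\le\theta_0(1+\delta/\varphi_0)$. Its length is at least $ch\sqrt\delta$. We have
$$
\theta(\varphi_0-\psi)\ge\theta_0(\varphi_0-\delta)\ \text{ on }\{\psi\le\delta\},\qquad\theta(\varphi_0-\psi)\le\theta_0(\varphi_0-2\delta)\ \text{ on }\{\psi\ge3\delta\}\times J .
$$
Therefore
$$
\int_J\int_{\{\psi\ge3\delta\}}p^2\le C\delta^{-4}e^{-2\theta_0\delta}\|p(h)\|^2+e^{C/h}\int_0^h\!\!\int_\omega p^2.\tag{15}
$$

Next, use $\psi$ as a coordinate near $\Gamma$, and compare the values of $z\in H^1(\Omega)$ on the levels $\psi=\rho$ and $\psi=\rho+3\delta$, for $0<\rho<3\delta$. This gives
$$
\|z\|^2\le C\delta^2\|\nabla z\|^2+C\int_{\{\psi\ge3\delta\}}z^2 .
$$
Combined with (13), it yields
$$
\frac d{dt}\|p\|^2\ge c\delta^{-2}\|p\|^2-C\delta^{-2}\int_{\{\psi\ge3\delta\}}p^2 .
$$
We integrate this inequality over $J$ and use the monotonicity of $\|p(t)\|$:
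$$
\|p(0)\|^2\le e^{-ch\delta^{-3/2}}\|p(h)\|^2+C\delta^{-2}\int_J\int_{\{\psi\ge3\delta\}}p^2 .
$$
Since $h\delta^{-3/2}=h^{-1/5}$ and $\theta_0\delta=4s_0h^{-1/5}$, the lemma follows from (15). $\square$

### 4.2 Proof of Theorem 4.1

*Step 1. Reduction to (6).* Extend $b|_{\gamma\times I}$ to a function $\tilde b$ on $\Gamma\times\mathbb R$ whose $C^\alpha$ norm is at most $CM$. Let $\phi$ solve
$$
-\partial_t\phi+A\phi=0,\qquad\frac{\partial\phi}{\partial n_A}+\tilde b\phi=0,\qquad\phi(T+1)=1 .
$$
By comparison, $c\le\phi\le C$. By the gradient estimate for conormal problems [15], $|\nabla\phi|\le C$ on $Q_T$. The function $u=p/\phi$ then solves
$$
\partial_tu-Au+2\phi^{-1}\sum_{i,j}a_{ij}D_i\phi\,D_ju-au=0\ \text{ in }Q_T,\qquad\frac{\partial u}{\partial n_A}=0\ \text{ on }\gamma\times I .
$$
By [3, Section 3], near each point of $\Gamma$ there is a $W^{2,\infty}$ chart in which $\Omega$ is $\{x_N>0\}$ and the Lipschitz principal matrix satisfies $c_{jN}=0$ on $\{x_N=0\}$ for $j<N$. After shrinking $E$, we may suppose that $E$ lies over one such chart, whose trace on $\Gamma$ is contained in $\gamma$.

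Extend $c_{jN}$, $j<N$, as odd functions of $x_N$. Extend $u$ and the other principal coefficients as even functions. The principal matrix remains Lipschitz, and the extension of $u$ satisfies (6) for $t\in I$, with $M_0$ independent of $a$ and $b$. Let $K$ and $\kappa_0$ be the constants of Proposition 3.1.

*Step 2. Choice of the observation region.* We measure subsets of the boundary in the chart. Let $E_t$ be the section of $E$ at time $t$. For each $t$, almost every point of $E_t$ is a density point of $E_t$. Consider the countably many balls with rational center and radius. It follows that there is a ball $D\subset\{x_N=0\}$, of radius $r\le1$, such that the set
$$
F=\{t\in I\mid|D\setminus E_t|\le\kappa_0r^{N-1}/8\}
$$
has positive measure. We may take $D$ centered at $0$ and $\overline B_{4r}$ inside the chart. Let $\omega\Subset\Omega$ correspond to a ball contained in $B_{r/(2K)}\cap\{x_N>0\}$. We write $O=\int_E|p|\,dsdt$.

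*Step 3. Estimate on one short interval.* We claim that there is $\epsilon>0$ with the following property. If $h$ is small, $[t,t+4h]\subset I$ and
$$
|[t,t+4h]\setminus F|\le\epsilon h,\tag{16}
$$
then
$$
\|p(t)\|\le e^{-ch^{-1/5}}\|p(t+4h)\|+\exp(Ch^{-11/10})\,O.\tag{17}
$$

We may suppose that $\|p(t+4h)\|=1$. Apply Lemma 4.1 on $[t+h,t+2h]$. Either $\|p(t)\|\le2e^{-ch^{-1/5}}$, and (17) holds with a smaller $c$, or
$$
|u(x^*,t^*)|\ge e^{-C/h}\quad\text{for some }|x^*|\le r/(2K),\ t^*\in[t+h,t+2h].
$$
Consider the second case. By local boundedness, $|u|\le Ch^{-N/4}$ on $\overline B_{2r}\times[t,t+3h]$. We divide $u$ by this bound and apply Proposition 3.1 with $n=C_4/h$, where $C_4\ge1$ is a large constant. We obtain a subset of $D\times[t^*-r^2/n,t^*+r^2/n]$, of measure at least $\kappa_0r^{N+1}/n$, on which $|p|\ge\exp(-Ch^{-11/10})$.

By (16) and the definition of $F$, the part of this box outside $E$ has measure at most
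$$
\frac{\kappa_0r^{N+1}}{4n}+|D|\epsilon h\le\frac{\kappa_0r^{N+1}}{2n},
$$
provided that $\epsilon\le\kappa_0r^{N+1}/(4C_4|D|)$. Hence $O\ge\exp(-Ch^{-11/10})$. Since $\|p(t)\|\le1$, (17) follows.

*Step 4. Summation.* We conclude by the telescoping form [19] of the Lebeau–Robbiano argument [14]. It applies because the decay rate $h^{-1/5}/h$ in (17) dominates the cost exponent $h^{-11/10}$.

Let $t_0\in I$ be a density point of $F$. For $\ell$ small,
$$
|[t_0-2\ell,t_0]\setminus F|\le\epsilon\ell/8 .
$$
Divide $[t_0-2\ell,t_0-\ell]$ into $k$ intervals of length $4h=\ell/k$. At least half of them satisfy (16). We use (17) on these and monotonicity on the others:
$$
\|p(t_0-2\ell)\|\le e^{-ckh^{-1/5}}\|p(t_0-\ell)\|+k\exp(Ch^{-11/10})\,O .
$$
Take $k=\lceil\lambda\ell^{-9}\rceil$ with $\lambda\ge1$. Then
$$
kh^{-1/5}\ge\lambda^{6/5}\ell^{-11},\qquad h^{-11/10}\le C\lambda^{11/10}\ell^{-11}.
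$$
For $\lambda$ large, and $C_5$ a suitable fixed multiple of $\lambda^{11/10}$, we obtain for all small $\ell$
$$
e^{-C_5\ell^{-11}}\|p(t_0-2\ell)\|\le e^{-C_5(\ell/2)^{-11}}\|p(t_0-\ell)\|+\ell\,O .
$$
Summing over $\ell=2^{-j}\ell_0$, $j\ge0$, gives
$$
\|p(0)\|\le\|p(t_0-2\ell_0)\|\le2\ell_0e^{C_5\ell_0^{-11}}O.\qquad\square
$$

## 5 A problem with a boundary relay

**Theorem 5.1.** *Assume (A1)–(A5). Let $(\bar y,\bar v,\bar T)$ satisfy (1), (2) and have a slack set of positive measure. There exist $0<t_1<t_2<\bar T$ such that, for every small $\varepsilon>0$, some pair $(y,v)$ satisfies the differential equation and the boundary condition in (1) on $]t_1,t_2[$, the constraints (2) on $[t_1,t_2]$, and*
$$
y(t_1)=\bar y(t_1-\varepsilon),\qquad y(t_2)=\bar y(t_2).
$$

**Proof.** Since $\bar y$ is continuous, we can find $0<\kappa<1$, times $0<t_1<t_1'<t_2<\bar T$, open sets $\gamma'\Subset\gamma\subset\Gamma$, and a set $E\subset\gamma'\times]t_1',t_2[$ of positive measure, such that
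$$
y_-+\kappa\le\bar y\le y_+-\kappa\ \text{ on }\gamma\times[t_1,t_2],\qquad v_-+\kappa\le\bar v\le v_+-\kappa\ \text{ on }E.\tag{18}
$$
The function $\bar y$ is Hölder continuous on $\overline\Omega\times[t_1/2,\bar T]$. Thus $z_1=\bar y(t_1-\varepsilon)-\bar y(t_1)$ is Hölder continuous, and it tends uniformly to $0$ with $\varepsilon$. We set $\overline Q=\overline\Omega\times[t_1,t_2]$.

*Step 1. The relay.* We use a bounded penalization, of the kind familiar from obstacle problems [26]. Let $H\in C^1(\mathbb R)$ be nondecreasing, with $H=0$ on $]-\infty,0]$ and $H=1$ on $[1,\infty[$. For $k\ge1$ define
$$
r_k(s,t,y)=\mathbf 1_{\Gamma\setminus\gamma}(s)\Big[(\bar v-v_-)H\big(k(y-y_+)\big)-(v_+-\bar v)H\big(k(y_--y)\big)\Big],
$$
omitting any term that corresponds to an infinite bound. This function is nondecreasing in $y$ and vanishes at $y=\bar y(s,t)$. Moreover
$$
v_-\le\bar v-r_k(\cdot,y)\le v_+\quad\text{for every }y\in\mathbb R.\tag{19}
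$$
We look for a control of the form $\bar v-r_k(\cdot,y)+\mathbf 1_Ew$. The difference $z=y-\bar y$ must then solve, with $\zeta=z$,
$$
\frac{\partial z}{\partial t}+Az+a[\zeta]z=0,\qquad\frac{\partial z}{\partial n_A}+(b[\zeta]+b_k[\zeta])z=\mathbf 1_Ew,\qquad z(t_1)=z_1.\tag{20}
$$
Here $a[\zeta]$, $b[\zeta]$ and $b_k[\zeta]$ are the averages over $\theta\in[0,1]$ of $f'_y$, $g'_y$ and $\partial_yr_k$, evaluated at $\bar y+\theta\zeta$. The coefficient $b_k[\zeta]$ is nonnegative, bounded for each $k$, and zero on $\gamma$.

*Step 2. Estimates independent of $k$.* For $\|\zeta\|_\infty\le1$, the coefficients $a[\zeta]$ and $b[\zeta]$ are bounded by a fixed constant $M$. Choose $\psi_1\in C^2(\overline\Omega)$ with $\psi_1\ge1$ and $\partial\psi_1/\partial n_A\ge(M+1)\psi_1$. Since $b_k[\zeta]\ge0$, comparison with multiples of $e^{\lambda t}\psi_1$ gives
$$
\|z\|_\infty\le C(\|z_1\|_\infty+\|w\|_\infty),\tag{21}
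$$
with $C$ independent of $k$ and $\zeta$.

If $|z|\le1$ and $|w|\le1$, the flux of $z$ on $\gamma$ is bounded independently of $k$. By the local Hölder estimate, there are $\alpha>0$ and $R$, independent of $k$, $\zeta$ and $\varepsilon$, such that
$$
\|z\|_{C^\alpha(\gamma'\times]t_1',t_2[)}\le R.\tag{22}
$$
Let $\mathcal K$ be the closed convex set of those $\zeta\in C(\overline Q)$ which satisfy $\|\zeta\|_\infty\le1$ and the bound (22). By (A3), after decreasing $\alpha$ if necessary, $b[\zeta]$ is bounded in $C^\alpha(\gamma'\times]t_1',t_2[)$ uniformly for $\zeta\in\mathcal K$.

Theorem 4.1 therefore applies to the adjoint of (20), with a constant $C_3$ independent of $k$, $\varepsilon$ and $\zeta\in\mathcal K$. For every adjoint solution $p$,
$$
\int_\Omega z(t_2)p(t_2)\,dx=\int_\Omega z_1p(t_1)\,dx+\int_Ewp\,dsdt .
$$
By the Hahn–Banach theorem in $L^1(E)$, there is $w$ such that
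$$
\|w\|_{L^\infty(E)}\le C_3\|z_1\|,\qquad z(t_2)=0.\tag{23}
$$
We now fix $\varepsilon$ so small that (21) and (23) imply $|w|\le\kappa$ and $|z|\le\kappa$. This choice does not depend on $k$.

*Step 3. Fixed point.* We argue as in [8]. For $\zeta\in\mathcal K$, let $\mathcal F_k(\zeta)$ be the set of solutions of (20) which satisfy (23) for some $w$. By Step 2, it is a nonempty convex subset of $\mathcal K$. For fixed $k$, the global Hölder estimate places all these sets in one compact subset of $C(\overline Q)$. The graph of $\mathcal F_k$ is closed, because the coefficients depend continuously on $\zeta$ and the controls are weak-star compact.

The Kakutani–Fan theorem gives $z_k\in\mathcal F_k(z_k)$, with a control $w_k$. Set
$$
y_k=\bar y+z_k,\qquad v_k=\bar v-r_k(\cdot,y_k)+\mathbf 1_Ew_k .
$$
This pair solves the state equation on $]t_1,t_2[$, with $y_k(t_1)=\bar y(t_1-\varepsilon)$ and $y_k(t_2)=\bar y(t_2)$. By (18) and (19), $v_-\le v_k\le v_+$.

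*Step 4. Passage to the limit.* The functions $y_k$ and $v_k$ are uniformly bounded. Hence $(y_k)$ is bounded in $W(t_1,t_2)$ and in a Hölder space on $\overline Q$. Along a subsequence, $y_k\to y$ uniformly and $v_k\to v$ weak-star. The limit solves the state equation, has the required values at $t_1$ and $t_2$, and obeys the control bounds.

It remains to check the state bounds. Let $\xi_k=(y_k-y_+-1/k)^+$. This function vanishes at $t_1$. It also vanishes on $\gamma$, by (18) and $|z_k|\le\kappa$. At the boundary points where $\xi_k>0$, the relay gives $v_k=v_-$. We test the equation for $y_k-y_+$ with $\xi_k$ and use (3) and (4):
$$
\begin{aligned}
\frac12\frac d{dt}\|\xi_k\|^2+m_0\|\nabla\xi_k\|^2&\le\int_\Omega\big(f(\cdot,y_+)-f(\cdot,y_k)\big)\xi_k+\int_\Gamma\big(g(\cdot,y_+)-g(\cdot,y_k)\big)\xi_k\\
&\le C\int_\Omega\Big(\xi_k+\frac1k\Big)\xi_k+C\int_\Gamma\Big(\xi_k+\frac1k\Big)\xi_k .
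\end{aligned}
$$
The trace inequality and Gronwall's lemma give $\|\xi_k(t)\|\le C/k$. Thus $y\le y_+$ in $\overline Q$. The inequality $y\ge y_-$ is obtained in the same way. $\square$

## 6 Proof of the main results

### 6.1 Proof of Theorem 2.1

Suppose that the slack set has positive measure, and let $(y,v)$ be given by Theorem 5.1. Define
$$
(\hat y,\hat v)(t)=\begin{cases}(\bar y,\bar v)(t),&0\le t\le t_1-\varepsilon,\\ (y,v)(t+\varepsilon),&t_1-\varepsilon<t\le t_2-\varepsilon,\\ (\bar y,\bar v)(t+\varepsilon),&t_2-\varepsilon<t\le\bar T-\varepsilon .\end{cases}
$$
The states agree at the two junctions, and the data do not depend on time. Hence $(\hat y,\hat v,\bar T-\varepsilon)$ satisfies (1) and (2), and $\hat y(\bar T-\varepsilon)=\bar y(\bar T)$.

For a solution of $(\mathcal P)$ this contradicts the minimality of $\bar T$. Its slack set is therefore negligible, which is (5). $\square$

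### 6.2 Proof of Theorem 2.2

Let $(y^1,v^1,\bar T)$ and $(y^2,v^2,\bar T)$ be solutions of $(\mathcal P)$. The equation is affine and the constraints are convex, so their mean is also a solution and satisfies (5).

Where the mean control equals one of its bounds, $v^1=v^2$. Where the mean state equals one of its bounds, $y^1=y^2$. Setting $z=y^1-y^2$, we obtain
$$
(v^1-v^2)\,z=0\quad\text{a.e. on }\Sigma_{\bar T}.
$$
Testing the equation for $z$ with $z$ now gives
$$
\frac12\frac d{dt}\|z\|^2+m_0\|\nabla z\|^2\le C\|z\|^2+C\int_\Gamma z^2\,ds,\qquad z(0)=0 .
$$
By the trace inequality and Gronwall's lemma, $z=0$. The boundary condition then gives $v^1=v^2$. $\square$

**Remark 6.1.** The independence of the data on time is used in §6.1. The additive form of the control is used to make $b[\zeta]$ Hölder continuous. We do not treat time dependent data or the general boundary laws $g(s,t,y,v)$ of [22], and we make no claim of uniqueness for nonlinear equations.
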